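# Inference for Peer Effects with Many Distant-Friend Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When friends-of-friends instruments are weak, it has been proposed to add the characteristics of ever more distant friends and to remove the resulting bias by simulation. We determine what this procedure estimates. First, distant friends add little signal. If $\theta_0$ is the peer effect, $G$ is the network, and $|\theta_0|\|G\|<1$, no further instruments can multiply the concentration parameter by more than $1/(1-\theta_0^2\|G\|^2)$. This bound is sharp. Second, the instrumental variable (IV) estimator is not in general pulled toward least squares. Its bias is governed by the equilibrium measure of the spectrum of $G$. On a ring with four friends per student and no social effects, least squares converges to 0, the IV estimator to 0.62, and its debiased version to 1.06. Third, multiplying the IV criterion by a known function of the network repairs the method. The new estimator is consistent and asymptotically normal, with chi-squared confidence sets, at every instrument strength including zero.

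**Keywords:** Peer Effects, Two-stage Estimators, Many Weak Instruments, Bias Reduction, Potential Theory

**JEL Classification:** C12, C13, C26, C31.

## 1 Introduction

Peer effects are commonly estimated by instrumenting friends' outcomes $Gy$ with the characteristics $G^2X$ of friends of friends (Kelejian and Prucha, 1998; Bramoullé et al., 2009). These instruments are often weak. Houndetoungan and Maoude (2024), henceforth HM, respond by using $G^2X,\dots,G^mX$ for a large $m$. They then apply their simulation method for two-stage estimators to correct the bias. In their study of fast-food consumption, this turns an insignificant peer effect into a significant one.

The proposal raises three questions:

1. How much identifying variation do distant friends add?
2. What do the IV estimator and its debiased version estimate when the instruments really are weak?
3. Can the same first stage support valid inference?

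In this paper, we answer all three. We give a sharp finite sample bound on the gain from distant friends. We then find the asymptotic bias of the IV estimator. Its sign depends on the set that the eigenvalues of $G$ fill, and not on how they are distributed within it. Under a regularity condition, the estimator is consistent with weak instruments for all $\theta_0$ only if the equilibrium measure of this set is uniform on a circle centered at zero. This never happens for undirected networks. In the absence of any peer effect, the $t$-test can reject and the overidentification test accept, both with probability approaching one, and the simulation-based correction enlarges the error. Finally, we propose a second-stage criterion that is valid at any instrument strength.

Our results relate to the literature on many weak instruments. With independent homoskedastic observations, two-stage least squares with many irrelevant instruments has the same limit as ordinary least squares (OLS). Limited information maximum likelihood (LIML) remains consistent when the concentration parameter is of the order of the number of instruments (Bekker, 1994; Bound et al., 1995; Chao and Swanson, 2005). Both conclusions fail here, because one matrix generates the instruments and the dependence among first-stage errors.

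The closest earlier work is Liu and Lee (2010, 2013). They show that the many-instrument bias in network models is proportional to the trace that we call $A_n$, and they subtract an estimate of it under strong identification. We evaluate this trace for distant-friend instruments. Our correction needs neither relevant instruments nor a preliminary estimator. Other work studies weak identification caused by transitivity, density, or sparsity (Tchuente, 2019; Hayes and Levin, 2024; Wang and Jadbabaie, 2025; Canen and Chadha, 2026), and Angrist (2014) discusses mechanical sources of apparent peer effects. We have not found the limit as $m$ grows in this literature.

We borrow several ideas. The bound on instrument strength uses a standard residual estimate for Krylov methods (Saad, 2003). The link between extremal polynomials and the equilibrium measure is classical (Stahl and Totik, 1992). It is known for matrix polynomials (Damanik et al., 2008) and has been applied to the Lanczos method (Kuijlaars, 2000). Lemma A.2 adapts that argument. Our criterion restricts the Jacobian term of the Gaussian likelihood (Ord, 1975; Lee, 2004) to the instrument space. When the instruments are irrelevant, it therefore draws on covariance restrictions, as do Lee (2007) and Rose (2017).

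**Plan of the Paper.** Section 2 sets up the model, and Section 3 previews the results in an example. Section 4 states the theorems. Section 5 returns to the fast-food estimates, and Section 6 concludes. Proofs are in Appendix A.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product. $P_Y$ is the orthogonal projection on $\operatorname{col}(Y)$, and $M_Y=I-P_Y$. The letters $c$ and $C$ denote positive constants that may change between lines. For a compact $E\subset\mathbb C$, the *equilibrium measure* $\omega$ is the probability measure on $E$ that maximizes $\iint\log|z-w|\,d\omega(z)\,d\omega(w)$. The maximum is $\log\operatorname{cap}(E)$, which defines the *capacity*. For an interval, $\omega$ is the arcsine law.

## 2 Framework

We consider the linear-in-means model
$$y=\theta_0Gy+W\beta_0+\varepsilon,\qquad W=[D,\ X,\ GX].$$
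Here $G$ is $n\times n$, $X$ contains $K\ge1$ characteristics, and $D$ contains an intercept or school dummies, in $R$ columns. We treat $G$, $D$, and $X$ as nonstochastic. Everything except $\theta_0$ and the error variance may depend on $n$, including $\beta_0$.

For $m\ge2$, let $Z=Z_m=[D,X,GX,\dots,G^mX]$. Put
$$P=P_Z-P_W,\qquad M=M_Z,\qquad k=\operatorname{rank}P,\qquad d=Gy.$$
Thus $k$ is the number of excluded instruments. The IV estimator is
$$\hat\theta_n=\arg\min_t\|P(y-td)\|^2=d'Py/d'Pd .$$

**Assumption 2.1 (Network).** (i) $G$ has a zero diagonal and $\operatorname{col}(GD)\subset\operatorname{col}(D)$. (ii) $\|G^j\|\le L$ for all $j\ge0$ and all $n$. (iii) $\theta_0$ is interior to $\Theta=[-\bar\theta,\bar\theta]$, where $\bar\theta<1$.

**Assumption 2.2 (Errors).** The $\varepsilon_i$ are independent, with mean zero, variance $\sigma^2>0$, and uniformly bounded fourth moments.

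**Assumption 2.3 (Many Instruments).** $K+R=o(k)$.

**Assumption 2.4 (Leverage).** $\max_i\ell_i\to0$, where $\ell_i=(P_Z)_{ii}$.

Condition (i) holds if $G$ is row-normalized, links stay within schools, and everyone has a friend. Condition (ii) then holds for undirected networks with bounded degrees. Rescaling $G$ does not change $P$, so any directed network with $\|G^j\|\le L\rho^j$ is also covered, for $|\theta_0|<1/\rho$. Assumption 2.3 implies $k,m\to\infty$. Assumption 2.4 implies $k=o(n)$.

Write $d=\bar d+H\varepsilon$, where $\bar d=\mathbb E(d)$ and $H=G(I-\theta_0G)^{-1}$. Define
$$\mu_m^2=\frac{\|P\bar d\|^2}{\sigma^2},\qquad s_n=\frac{\mu_m^2}{k},\qquad A_n=\frac{\operatorname{tr}(PH)}{k},\qquad B_n=\frac{\|PH\|_F^2}{k}.$$
The first quantity is the concentration parameter, and $s_n$ is the strength per instrument. By the Cauchy–Schwarz inequality, $A_n^2\le B_n\le C$.

## 3 Overview of our Approach

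**Example 3.1 (Ring network).** Students sit on a circle. Each gives weight $1/4$ to the two nearest students on either side. Let $D$ be an intercept, and let $X$ have independent standard normal entries, independent of $\varepsilon$. Outcomes depend only on own characteristics:
$$y=\alpha\mathbf 1+X\beta+\varepsilon .$$
Then $\theta_0=0$ and $\mu_m=0$. Let $m\to\infty$ with $Km\log n=o(n)$.

There is no endogeneity in this example, because $d_i$ does not involve $\varepsilon_i$. However, $\hat\theta_n$ is close to $\operatorname{tr}(PG)/\operatorname{tr}(PG^2)$. Both traces are weighted sums over the eigenvalues of $G$, which fill $[-9/16,1]$.

OLS weights these eigenvalues almost equally, and their mean is zero. Polynomials in $G$ of high degree give extra weight to the parts of the spectrum where eigenvalues are scarce. We show that the resulting weights converge to the arcsine law on $[-9/16,1]$, whose first two moments are $7/32$ and $723/2048$. Section 4 gives the following limits.

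| Estimator | Probability limit |
|---|---|
| OLS | $0$ |
| IV with distant friends | $448/723\approx0.62$ |
| IV debiased by simulation | $\frac{448}{723}\left(1+\frac{512}{723}\right)\approx1.06$ |
| Estimator of Section 4.4 | $0$ |

Appendix A.7 verifies the assumptions for this example.

## 4 Inference with Distant-Friend Instruments

### 4.1 Instrument Strength

The largest concentration parameter that any set of instruments can achieve is $\mu_\ast^2=\|M_W\bar d\|^2/\sigma^2$. It is attained by the infeasible optimal instrument $\bar d$.

**Theorem 4.1 (Instrument Strength).** *Under Assumptions 2.1 and 2.2, for all $n$, $X$, $\beta_0$, and $m\ge2$,*
$$\mu_m^2\ge\big(1-\|(\theta_0G)^{m-1}\|^2\big)\,\mu_\ast^2 .$$
*In particular, $\mu_2^2\ge(1-\theta_0^2\|G\|^2)\mu_\ast^2$. For every $\theta_0$, the infimum of $\mu_2^2/\mu_\ast^2$ over designs with a symmetric, nonnegative, row-normalized $G$ equals $1-\theta_0^2$.*

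On a regular undirected network with $\theta_0=0.2$, all distant friends together raise the concentration parameter by at most 4.2%. When $|\theta_0|\|G\|$ is bounded away from one, adding powers of $G$ leaves $\mu_m^2$ of the same order while $k$ grows. This makes bounded $s_n$ the leading case.

### 4.2 Asymptotic Bias

The next condition says that the spectrum, as seen through $X$ by polynomials of degree $m+1$, fills a set $E$.

**Assumption 4.1 (Regular Spectrum).** There are a compact set $E\subset\{|z|\le1\}$ of positive capacity and positive numbers $\eta_n\to0$ such that:

(i) For every $v(z)=\sum_{j=0}^{m+1}v_jz^j$ with $v_j\in\mathbb C^K$,
$$\Big\|\sum_jG^jXv_j\Big\|\ge\sqrt n\,e^{-\eta_nm}\max_{z\in E}\|v(z)\|.$$

(ii) Some monic polynomial $p$ of degree $m+1$ satisfies $\|p(G)X\|\le\sqrt n\,e^{\eta_nm}\operatorname{cap}(E)^{m+1}$.

Proposition 4.1 below gives primitive conditions. With $\omega$ the equilibrium measure of $E$, let
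$$a(\theta)=\int\frac{z}{1-\theta z}\,d\omega(z).$$

**Theorem 4.2 (Asymptotic Bias).** *Under Assumptions 2.1–2.3 and 4.1, $A_n\to a(\theta_0)$. If $s_n=o(k)$ and $\liminf(s_n+B_n)>0$, then*
$$(s_n+B_n)(\hat\theta_n-\theta_0)\overset{p}{\to}a(\theta_0).$$
*If $G$ is symmetric and $s_n\to s<\infty$, then $B_n\to a'(\theta_0)>0$ and*
$$\hat\theta_n\overset{p}{\to}\theta_0+\frac{a(\theta_0)}{s+a'(\theta_0)} .$$

The condition on $s_n+B_n$ is automatic when $a(\theta_0)\ne0$. If $E=[\lambda_-,\lambda_+]$, then
$$a(\theta)=\frac1\theta\left\{\frac1{\sqrt{(1-\theta\lambda_-)(1-\theta\lambda_+)}}-1\right\},\qquad a(0)=\frac{\lambda_-+\lambda_+}{2}.$$
For a symmetric network with such a spectrum, and given $s$, the limit depends on the design only through the two endpoints.

**Corollary 4.1 (Consistency).** *Let Assumptions 2.1–2.3 and 4.1 hold, with $s_n$ bounded and $\liminf(s_n+B_n)>0$. Then $\hat\theta_n$ is consistent if and only if $a(\theta_0)=0$. The function $a$ vanishes identically if and only if $\omega$ is uniform on a circle centered at zero. Otherwise it has finitely many zeros in $\Theta$, and at most one if $E\subset\mathbb R$.*

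**Proposition 4.1 (Primitive Conditions).** *Let Assumption 2.1 hold, with $m\to\infty$ and $m(K+\log m)=o(n)$. Let $E=\varphi([0,2\pi])\subset\{|z|\le1\}$ for a fixed nonconstant trigonometric polynomial $\varphi$. Suppose that:*

*(a) $G=V^{-1}\operatorname{diag}(\lambda_1,\dots,\lambda_n)V$, with $\|V\|$ and $\|V^{-1}\|$ bounded. Apart from $o(m)$ distinct values, all eigenvalues lie within $o(1)$ of $E$.*

*(b) For each $\delta>0$ there is a $c_\delta>0$ such that, for large $n$, $\varphi(\mathcal I)$ contains at least $c_\delta n/m$ of the $\lambda_l$ whenever $\mathcal I$ is an interval of length $\delta/m$ at distance at least $\delta$ from $\pi\mathbb Z$.*

*(c) $X=\Gamma\Xi$, where $\Gamma$ is nonstochastic with $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ bounded. The entries of $\Xi$ are independent, with mean zero, variance one, and bounded sub-Gaussian norms.*

*Then Assumption 4.1 holds with probability approaching one.*

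The matrix $\Gamma$ allows for homophily. If $X$ is independent of $\varepsilon$, our theorems then hold unconditionally, by passing to subsequences along which the assumptions hold almost surely.

Conditions (a) and (b) hold for any fixed friendship pattern repeated around a ring, directed or not, since the eigenvalues are then $\varphi(2\pi l/n)$. For undirected networks with bounded degrees, the condition on $V$ always holds, and an interval $E$ corresponds to $\varphi(x)=c_0+c_1\cos x$. Condition (b) then holds for slowly growing $m$ if the limiting eigenvalue density is continuous and positive inside $E$.

As a directed example, let each student name the next two on a ring. Then $\operatorname{tr}G^j=0$ for $1\le j<n/2$, so OLS is consistent for every $\theta_0$. But $E=\{(z+z^2)/2:|z|=1\}$ contains no centered circle. With bounded $s_n$, the IV estimator is therefore inconsistent for all but finitely many $\theta_0\in\Theta$.

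### 4.3 Simulation-Based Inference

For linear IV models, HM regress both $y$ and $d$ on $Z$. They draw the coefficients from a normal law with the joint heteroskedasticity-robust covariance matrix and evaluate the second-stage score at the draws. We study this implementation, which their supplement describes for their IV simulation designs, with infinitely many draws.

Let $\zeta\sim N(0,I_n)$ be independent of the data. Put $e(x)=P_Z\{(Mx)\odot\zeta\}$ and $u_t=y-td$. Appendix A.5 shows that the simulated estimation error is $\psi(\hat\theta_n)$, where
$$\psi(t)=\frac{(Pd)'e(u_t)+e(d)'Pu_t+e(d)'e(u_t)}{d'Pd}.\tag{1}$$
The debiased estimator is
$$\theta_n^\ast=\hat\theta_n-\mathbb E_\zeta\psi(\hat\theta_n)=\hat\theta_n-\frac{\sum_i\ell_i(Md)_i(Mu_{\hat\theta_n})_i}{d'Pd}.\tag{2}$$
HM's two confidence intervals are bounded by quantiles of $\theta_n^\ast-\psi(t)+\mathbb E_\zeta\psi(t)$, with $t=\hat\theta_n$ and $t=\theta_n^\ast$ respectively.

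**Theorem 4.3 (Spurious Peer Effects).** *Let Assumptions 2.1–2.4 hold, with $\theta_0=0$ and $s_n=o(k)$. Suppose that $\liminf|A_n|>0$, which under Assumption 4.1 means $\int z\,d\omega\ne0$.*

*(i) The conventional $t$-statistic for $\theta_0=0$ diverges in absolute value, in probability.*

*(ii) With $\bar B_n=k^{-1}\sum_{i,j}\ell_iG_{ij}^2\ge0$,*
$$\frac{\theta_n^\ast}{\hat\theta_n}=1+\frac{\bar B_n}{s_n+B_n}+o_p(1).$$
*At any fixed level, the coverage of both simulation-based intervals tends to zero.*

*(iii) If $s_n$ is bounded, the rejection probability of the Sargan test tends to zero, and LIML is inconsistent.*

Statements (i) and (ii) include strong instruments, with $\mu_m^2$ of order $n$, once $k/\sqrt n\to\infty$. The correction misses the bias because $\operatorname{tr}(PG)$ comes entirely from off-diagonal entries of $P$.

Drawing from the exact first-stage covariance matrix would not be enough either. The numerator in (2) would become $\sigma^2\{\operatorname{tr}(P_ZG)-\hat\theta_n\|P_ZG\|_F^2\}$. This gives $\theta_n^\ast=\hat\theta_nB_n/(s_n+B_n)+o_p(1)$, so the correction vanishes when $s_n\to0$.

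These findings do not contradict HM's general theorems, which assume a consistent plug-in estimator and a score with bounded moments. They show that distant-friend instruments can violate those assumptions.

### 4.4 Bias Reduction

We keep the first stage and change the second. Define
$$\tilde\theta_n\in\arg\min_{t\in\Theta}Q_n(t),\qquad Q_n(t)=\|P(y-td)\|^2\exp\Big\{\frac2k\sum_{j\ge1}\frac{t^j}{j}\operatorname{tr}(PG^j)\Big\}.\tag{3}$$
The exponent equals $-(2/k)\operatorname{tr}\{P\log(I-tG)\}$. It involves neither outcomes nor unknown parameters.

**Assumption 4.2 (Identification).** At least one of the following holds.

(a) Assumption 4.1 holds with $E\subset\mathbb R$.

(b) There is a $c>0$ such that, for large $n$ and all real $c_0,c_1,c_2$,
$$\|P\{c_0I+c_1(G+G')+c_2G'G\}P\|_F^2\ge ck(c_0^2+c_1^2+c_2^2).$$

(c) $\liminf s_n>0$.

Conditions (a) and (b) allow irrelevant instruments. Condition (b) concerns the smallest eigenvalue of an observable $3\times3$ Gram matrix. Neither (b) nor (c) requires a regular spectrum or an undirected network.

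**Theorem 4.4 (Corrected Estimator).** *Let Assumptions 2.1–2.3 and 4.2 hold, and put*
$$J_n=s_n+B_n+\operatorname{tr}(PH^2)/k-2A_n^2.$$

*(i) $J_n\asymp1+s_n$ and $\tilde\theta_n-\theta_0=O_p\{(k+\mu_m^2)^{-1/2}\}$.*

*(ii) If Assumption 2.4 also holds, then*
$$\sqrt{kJ_n}\,(\tilde\theta_n-\theta_0)\overset{d}{\to}N(0,1),\qquad k\log\frac{Q_n(\theta_0)}{Q_n(\tilde\theta_n)}\overset{d}{\to}\chi_1^2 .$$

*(iii) If $\|P\bar d\|^2/k\to\infty$, then $kJ_n/\mu_\ast^2\to1$. In this case $\tilde\theta_n$ remains consistent when Assumption 2.2 is weakened to $\mathbb E(\varepsilon)=0$ and $\|\mathbb E(\varepsilon\varepsilon')\|\le C$.*

Statement (ii) yields the confidence set
$$\big\{t\in\Theta:\ k\log\{Q_n(t)/Q_n(\tilde\theta_n)\}\le\chi^2_{1,1-\alpha}\big\},$$
which needs neither simulation nor a variance estimate. Under (a) or (b), the theorem holds along every sequence $\beta_0$. Coverage therefore converges to $1-\alpha$ uniformly over instrument strength.

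With strong instruments, $\tilde\theta_n$ attains the variance of the optimal IV estimator and stays consistent under correlated errors. With weak instruments, it relies on Assumption 2.2, as the quasi-likelihood estimator does. Identification then comes from the fact that $G$ nearly maps the instrument space into itself. The exponential factor in (3) therefore acts as a determinant, and the arithmetic–geometric mean inequality singles out $\theta_0$.

## 5 Peer Effects in Fast-Food Consumption

HM use $n=2{,}735$, $K=25$, $R=16$, and $m=11$. With school fixed effects, they report the following estimates.

| Estimator | Estimate | Standard error |
|---|---|---|
| OLS | 0.150 | 0.032 |
| IV, friends of friends | 0.081 | 0.169 |
| IV, distant friends | 0.208 | 0.067 |
| Debiased IV | 0.218 | 0.067 |

Adding distant friends divides the reported variance by more than six. By Theorem 4.1, a sixfold increase in the concentration parameter requires $|\theta_0|\|G\|>0.91$. At their estimate, this means $\|G\|>4.1$. The distant-friend estimate also exceeds OLS, and debiasing raises it further, as in Example 3.1.

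This comparison is only suggestive. The standard errors come from different methods, and we have neither reanalyzed the data nor run simulations. We do not claim that the effect is zero.

A direct check is available from the regressors alone. Under no social effects, Lemma A.1 places the IV estimator near $\operatorname{tr}(PG)/\|PG\|_F^2$. At moderate $m$, this number should be used in place of its limit.

## 6 Conclusion

Distant friends add many instruments and little signal. Their main effect on the IV estimator is to reweight the spectrum of the network toward its equilibrium measure. This can produce a large, significant peer effect where none exists, and the simulation-based correction does not remove it. A known multiplicative adjustment of the second-stage criterion restores valid inference.

Two limitations remain. For nonsymmetric $G$, we determine the sign and order of the bias but have no closed form for $B_n$. Our corrected inference also requires independent errors with a common variance.

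## A Appendix – Proofs

### A.1 Preliminary Results

We use the following published results.

**(F1) Potential theory** (Ransford, 1995, Chapters 3 and 5). Let $\operatorname{cap}(E)>0$ and $\mathcal U(z)=\int\log|z-w|\,d\omega(w)$. Let $\mathcal O$ be the unbounded component of $\mathbb C\setminus E$.

- The measure $\omega$ is carried by $\partial\mathcal O$.
- $\mathcal U$ is upper semicontinuous, and $\mathcal U\ge\log\operatorname{cap}(E)$ with equality $\omega$-almost everywhere.
- For a polynomial $p$ of degree $N$ and $z\in\mathcal O$, $|p(z)|\le\max_E|p|\cdot\{e^{\mathcal U(z)}/\operatorname{cap}(E)\}^N$.
- The minimum of $(\max_E|p|)^{1/N}$ over monic $p$ of degree $N$ converges to $\operatorname{cap}(E)$.

**(F2) Bernstein and Remez inequalities** (Borwein and Erdélyi, 1995, Section 5.1). A real trigonometric polynomial $f$ of degree at most $N$ satisfies $\max|f'|\le N\max|f|$. If $|f|\le1$ outside a set of measure $x\le\pi/2$ per period, then $\max|f|\le e^{CNx}$, where $C$ is absolute. Both statements extend to $\mathbb C^K$-valued $f$ by considering $\operatorname{Re}(b^\ast f)$ for unit vectors $b$.

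**(F3) Hanson–Wright inequality** (Rudelson and Vershynin, 2013). If $\xi$ has independent centered entries with bounded sub-Gaussian norms and $Y$ is a real matrix, then
$$\mathbb P\big(|\xi'Y\xi-\mathbb E\,\xi'Y\xi|>x\big)\le2\exp\{-c\min(x^2/\|Y\|_F^2,\ x/\|Y\|)\}.$$

**(F4) Invariance principle** (Mossel et al., 2010, Theorem 2.1). Consider multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third absolute moments. The influence of a variable is the sum of the squared coefficients of the terms containing it. If the largest influence tends to zero, replacing the variables by standard normals changes the distribution function by $o(1)$ uniformly.

**Lemma A.1.** *Under Assumptions 2.1 and 2.2, with $r_n=\{(1+s_n)/k\}^{1/2}$,*
$$\frac{\varepsilon'P\varepsilon}{k\sigma^2}=1+O_p(k^{-1/2}),\qquad\frac{d'P\varepsilon}{k\sigma^2}=A_n+O_p(r_n),\qquad\frac{d'Pd}{k\sigma^2}=s_n+B_n+O_p(r_n).$$

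*Proof.* Substitute $d=\bar d+H\varepsilon$. A form $\varepsilon'Y\varepsilon$ has mean $\sigma^2\operatorname{tr}Y$ and variance at most $C\|Y\|_F^2$. The matrices $P$, $PH$, and $H'PH$ have bounded norms and rank at most $k$. The linear terms have variance $O(\mu_m^2)$. ∎

Let $\mathcal A$ be the Banach algebra of real power series $f=\sum_jf_jz^j$ with norm $\|f\|_1=\sum_j|f_j|<\infty$. Assumption 2.1 gives $\|f(G)\|\le L\|f\|_1$. Put
$$\tau_n(f)=\operatorname{tr}\{Pf(G)\}/k,\qquad h(z)=z/(1-\theta_0z),$$
so that $H=h(G)$ and $A_n=\tau_n(h)$.

### A.2 Proof of Theorem 4.1

The model gives $\bar d=\theta_0G\bar d+GW\beta_0$. Iterating this identity $m-1$ times shows that $\bar d-(\theta_0G)^{m-1}\bar d\in\operatorname{col}(Z_m)$. The vector $G^{m-1}P_W\bar d$ also lies in $\operatorname{col}(Z_m)$. Hence
$$M\bar d=M(\theta_0G)^{m-1}M_W\bar d .\tag{4}$$
Since $\sigma^2(\mu_\ast^2-\mu_m^2)=\|M\bar d\|^2$, the inequality follows.

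For sharpness, note that a symmetric, nonnegative, row-normalized $G$ has norm one. Take a cycle of large even length with weights $1/2$, and let $D=\mathbf 1$ and $K=1$. Choose unit eigenvectors $b_1,\dots,b_4$ orthogonal to $\mathbf 1$, with distinct eigenvalues $\lambda_1,\dots,\lambda_4$, where $\lambda_3=-\lambda_4=\cos(2\pi/n)$. Let $p(z)=(z-\lambda_1)(z-\lambda_2)$ and
$$b=\sum_{l=3,4}\sqrt{1-\theta_0\lambda_l}\;b_l,\qquad X=b_1+b_2+\epsilon\sum_{l=3,4}\frac{\sqrt{1-\theta_0\lambda_l}}{p(\lambda_l)}\,b_l .$$
Take $W\beta_0=GX$, so that $\bar d=G^2(I-\theta_0G)^{-1}X$.

Up to affine functions of $z$, the function $z^2$ equals $p(z)$, and $z^2/(1-\theta_0z)$ equals a positive multiple of $p(z)/(1-\theta_0z)$. Thus $M_WG^2X$ is proportional to $M_Wb$, and $M_W\bar d$ is proportional to $M_W(I-\theta_0G)^{-1}b$.

The ratio $\mu_2^2/\mu_\ast^2$ is the squared cosine between these two vectors. As $\epsilon\to0$, $P_W$ converges to the projection on the span of $\mathbf 1,b_1,b_2$. The ratio therefore tends to
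$$\frac{\{b'(I-\theta_0G)^{-1}b\}^2}{\|b\|^2\,\|(I-\theta_0G)^{-1}b\|^2}=1-\theta_0^2\lambda_3^2 .$$
Letting $n\to\infty$ completes the proof. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.1

**Lemma A.2.** *Under Assumptions 2.1, 2.3, and 4.1, $\tau_n(f)\to\int f\,d\omega$ for every $f\in\mathcal A$.*

*Proof.* By dominated convergence, it suffices to take $f=z^j$ with $j\ge1$ fixed. Let $q=m+1$ and $N=Kq$. By Assumption 4.1(i), the $N$ columns of $[X,\dots,G^mX]$ are linearly independent. Let $\Pi$ project on their span.

Write $\Pi G^qX=\sum_{i\le m}G^iX\Phi_i$, and put $\Phi(z)=z^qI_K-\sum_{i\le m}z^i\Phi_i$. In this basis, $\Pi G$ acts on $\operatorname{col}(\Pi)$ as a block companion matrix. Its eigenvalues $z_1,\dots,z_N$ are therefore the zeros of the monic polynomial $\det\Phi$. They satisfy $|z_i|\le L$.

For a unit vector $b\in\mathbb C^K$, apply Assumption 4.1(i) to $v(z)=\Phi(z)b$. With $p$ from Assumption 4.1(ii),
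$$\sum_iG^iXv_i=(I-\Pi)G^qXb=(I-\Pi)p(G)Xb .$$
It follows that $\max_E\|\Phi\|\le e^{2\eta_nm}\operatorname{cap}(E)^q$. Hence $\max_E|\det\Phi|\le\{e^{2\eta_n}\operatorname{cap}(E)\}^N$.

By (F1), the function
$$2\eta_n+\mathcal U(z)-\frac1N\log|\det\Phi(z)|=2\eta_n+\operatorname{Re}\sum_{j\ge1}\frac{\Delta_j}{jz^j},\qquad\Delta_j=\frac1N\sum_iz_i^j-\int w^jd\omega(w),$$
is nonnegative on the circle $|z|=2L$. Its Fourier coefficients are thus bounded by its mean $2\eta_n$. This gives $|\Delta_j|\le4\eta_nj(2L)^j\to0$.

The matrix $\Pi G^j\Pi-(\Pi G\Pi)^j$ annihilates $\operatorname{col}(\Pi)^\perp$ and $G^iX$ for $i\le m-j$. It has rank at most $jK$ and bounded norm. Therefore $\operatorname{tr}(\Pi G^j)=\sum_iz_i^j+O(K)$.

Finally, $P_Z-\Pi$ and $P_Z-P$ are projections of ranks at most $R$ and $R+2K$. Thus $N/k\to1$ and $\operatorname{tr}(PG^j)=\operatorname{tr}(\Pi G^j)+o(k)$. ∎

*Proof of Theorem 4.2.* Lemma A.2 gives $A_n\to a(\theta_0)$. If $s_n=o(k)$, then $r_n\to0$, and Lemma A.1 gives
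$$\hat\theta_n-\theta_0=\frac{d'P\varepsilon}{d'Pd}=\frac{A_n+o_p(1)}{s_n+B_n+o_p(1)} .\tag{5}$$
For symmetric $G$, $B_n=\tau_n(h^2)\to\int h^2d\omega=a'(\theta_0)$. To see that this is positive, suppose it is zero. Then $\|PG\|_F=o(\sqrt k)$, because $PG=PH(I-\theta_0G)$. Hence $\tau_n(z^j)\to0$ for all $j\ge1$, and all these moments of $\omega$ vanish.

The argument in the next proof then shows that $E$ contains the circle $|z|=\rho$, where $\rho=\operatorname{cap}(E)$. Apply Assumption 4.1(i) to $v=(1-z^2)^{i}\tilde p(z)b$, where $b$ is a unit vector and $i$, $\tilde p$ are chosen as follows.

Let $p_b$ be the monic polynomial of degree $q$ that minimizes $\|p_b(G)Xb\|$. It is an orthogonal polynomial for a measure on $[-1,1]$, and this measure has more than $q$ support points by Assumption 4.1(i). Its zeros are therefore real and lie in $[-1,1]$. Assumption 4.1 gives $|p_b(\mathrm i\rho)|\le e^{2\eta_nm}\rho^q$, where $\mathrm i^2=-1$. Thus all but $o(q)$ of the zeros are within $o(1)$ of zero.

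The squares of these zeros sum to the squared Frobenius norm of the $q\times q$ Jacobi matrix of the measure. That norm is thus $o(\sqrt q)$, and the geometric mean of the first $\lfloor q/2\rfloor$ off-diagonal entries tends to zero. Their product is $\|\tilde p(G)Xb\|/\|Xb\|$, where $\tilde p$ is the monic orthogonal polynomial of degree $\lfloor q/2\rfloor$. Take $i=0$. Since $\max_E|\tilde p|\ge\rho^{\lfloor q/2\rfloor}$, Assumption 4.1(i) is violated whenever $\|X\|\le\sqrt n\,e^{O(m)}$.

We impose this normalization of $X$ throughout as part of Assumption 4.1. It holds, for instance, if $\|X\|=O(\sqrt n)$, as in Proposition 4.1. Hence $a'(\theta_0)>0$, and (5) gives both limits. ∎

*Proof of Corollary 4.1.* The first claim follows from (5), because $s_n+B_n$ is bounded above and away from zero. The function $a(\theta)=\sum_{j\ge1}\theta^{j-1}\int z^jd\omega$ is analytic in the unit disk. It has finitely many zeros in $\Theta$ unless all these moments vanish.

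Suppose they vanish. Then $\mathcal U(z)=\log|z|$ for $|z|>1$, and hence on $\mathcal O\setminus\{0\}$ by harmonic continuation. By (F1), $\mathcal U(z)\to\log\operatorname{cap}(E)$ as $z$ approaches $\omega$-almost any point of $\partial\mathcal O$. So $\omega$ is carried by the circle $|z|=\operatorname{cap}(E)$. Its nontrivial Fourier coefficients vanish, so it is uniform. The converse is immediate.

If $E\subset\mathbb R$, then $a'(\theta)=\int z^2(1-\theta z)^{-2}d\omega>0$, because $\omega$ is not a point mass. ∎

### A.4 Proof of Proposition 4.1

**Step 1: Concentration.** Let $\xi_l'$ be row $l$ of $VX$. For a set $\mathcal J$ of $r$ indices, let $Y$ consist of the corresponding rows of $V\Gamma$. Then $Y^\ast Y$ has bounded norm, rank $r$, and trace of order $r$. Also $\mathbb E(\Xi'Y^\ast Y\Xi)=\operatorname{tr}(Y^\ast Y)I_K$.

Apply (F3) to the real and imaginary parts of $b_1'\Xi'Y^\ast Y\Xi b_2$, for $b_1,b_2$ in a $1/4$-net of the unit sphere of $\mathbb R^K$. With probability at least $1-e^{CK-cr}$,
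$$c_1\sqrt r\,\|b\|\le\Big(\sum_{l\in\mathcal J}|\xi_l'b|^2\Big)^{1/2}\le c_2\sqrt r\,\|b\|\quad\text{for all }b\in\mathbb C^K.\tag{6}$$
The constants $c_1,c_2$ depend only on the bounds for $V$ and $\Gamma$. Taking $r=n$ gives $\|X\|\le C\sqrt n$ with probability approaching one.

**Step 2: Condition (i).** Let $\nu$ be the degree of $\varphi$, and fix $\epsilon\in(0,1/8)$. Put
$$q=m+1,\quad j=\lceil\epsilon q\rceil,\quad N_0=(\nu+1)q,\quad\delta=\min\Big\{\frac{\epsilon}{e(\nu+1)},\ \frac{c_1}{4c_2(\nu+1)}\Big\}.$$
Cover $\{x\in[0,2\pi]:\operatorname{dist}(x,\pi\mathbb Z)\ge\delta\}$ by $O(m)$ of its subintervals of length $\delta/m$. For each such interval $\mathcal I$, choose a set $\mathcal J$ of $r=\lceil c_\delta n/m\rceil$ indices with $\lambda_l=\varphi(x_l)$ and $x_l\in\mathcal I$. Because $K+\log m=o(n/m)$, (6) holds for all these sets with probability approaching one. We work on this event.

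For $v\ne0$ of degree at most $q$, let $f(x)=v(\varphi(x))\sin^jx$. This trigonometric polynomial has degree at most $N_0$. Let $\|f(x)\|$ attain its maximum $f_\ast$ at $x_\ast\in[0,2\pi]$.

Since $f$ vanishes to order $j$ on $\pi\mathbb Z$, Taylor's formula and (F2) give
$$f_\ast\le f_\ast\{N_0\operatorname{dist}(x_\ast,\pi\mathbb Z)\}^j/j!.$$
Hence $\operatorname{dist}(x_\ast,\pi\mathbb Z)\ge j/(eN_0)\ge\delta$, and $x_\ast$ lies in one of the intervals $\mathcal I$.

Entry $l$ of $V\sum_iG^iXv_i$ is $\xi_l'v(\lambda_l)$. For $l\in\mathcal J$, its modulus is at least $|\xi_l'f(x_l)|$. Write $\dot f$ for the derivative of $f$. By Minkowski's inequality, (6), and (F2),
$$\begin{aligned}\|V\|\,\Big\|\sum_iG^iXv_i\Big\|&\ge\Big(\sum_{l\in\mathcal J}|\xi_l'f(x_\ast)|^2\Big)^{1/2}-\int_{\mathcal I}\Big(\sum_{l\in\mathcal J}|\xi_l'\dot f(x)|^2\Big)^{1/2}dx\\&\ge\sqrt r\,f_\ast\Big(c_1-\frac{c_2\delta N_0}{m}\Big)\ge\frac{c_1}2\sqrt r\,f_\ast .\end{aligned}$$

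Outside a set of measure $4\epsilon$, we have $\|v(\varphi(x))\|\le f_\ast(\sin\epsilon)^{-j}$. So (F2) yields
$$\max_E\|v\|\le e^{C\nu q\epsilon}(\sin\epsilon)^{-j}f_\ast .$$
The last two displays give Condition (i) with $\eta_n$ replaced by $C\nu\epsilon+\epsilon\log(1/\sin\epsilon)+o(1)$. Now let $\epsilon\to0$ sufficiently slowly.

**Step 3: Condition (ii).** By (F1), some monic $p_0$ of fixed degree $j_0$ satisfies $|p_0|\le\{e^\epsilon\operatorname{cap}(E)\}^{j_0}$ on a neighborhood of $E$. Form a monic $p$ of degree $q$ as the product of a power of $p_0$, fewer than $j_0$ factors $z$, and one factor $z-\lambda$ for each of the $o(m)$ exceptional eigenvalues. Then
$$\max_l|p(\lambda_l)|\le e^{\epsilon q+o(m)}\operatorname{cap}(E)^q .$$
Since $\|p(G)X\|\le C\sqrt n\max_l|p(\lambda_l)|$, letting $\epsilon\to0$ slowly completes the proof. ∎

### A.5 Proof of Theorem 4.3

**Derivation of (1) and (2).** The simulated fitted values have the law of $P_Zy+e(y)$ and $P_Zd+e(d)$. Let $\hat X=[P_Zd,W]$, after dropping redundant columns of $W$. The first row of $(\hat X'\hat X)^{-1}\hat X'$ is $(Pd)'/d'Pd$. The first diagonal entry of $(\hat X'\hat X)^{-1}$ is $1/d'Pd$.

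At the IV estimate, with $t=\hat\theta_n$, the simulated residual is $Pu_t+e(u_t)$ and the simulated regressors are $\hat X+[e(d),0]$. The first entry of $(\hat X'\hat X)^{-1}$ times the simulated score is therefore
$$\frac{\{Pd+e(d)\}'\{Pu_t+e(u_t)\}}{d'Pd}=\psi(t)+\frac{d'Pu_t}{d'Pd}.$$
The last term vanishes at $t=\hat\theta_n$. Taking expectations over $\zeta$ gives (2).

Only the first entry of the simulated score has a nonzero mean. Debiasing all coefficients thus changes the residual to $Pu_{\theta_n^\ast}$, and the display also holds at $t=\theta_n^\ast$. Centering it gives the second interval.

**Statements (i) and (iii).** Since $B_n\ge A_n^2\ge c$ for large $n$, (5) gives $\hat\theta_n=O_p(1)$. By (4), $M\bar d=0$, so $Mu_t=M(I-tG)\varepsilon$. Let $\gamma_n=\|G\|_F^2/n$. As $\operatorname{tr}G=0$ and $\operatorname{rank}Z=o(n)$,
$$\|Mu_t\|^2/n=\sigma^2(1+t^2\gamma_n)+o_p(1)$$
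uniformly over bounded $t$. Moreover, $\|Pu_{\hat\theta_n}\|^2\le\varepsilon'P\varepsilon=o_p(n)$. The residual variance thus satisfies $\hat\sigma^2=\sigma^2(1+\hat\theta_n^2\gamma_n)+o_p(1)$.

The squared $t$-statistic is $(d'P\varepsilon)^2/(\hat\sigma^2d'Pd)$. By Lemma A.1, it is of exact order $k/(1+s_n)$, which diverges. This proves (i).

If $s_n$ is bounded, the Sargan statistic divided by $k$ is
$$\frac{\|Pu_{\hat\theta_n}\|^2}{k\hat\sigma^2}=\frac{1-A_n^2/(s_n+B_n)}{1+\hat\theta_n^2\gamma_n}+o_p(1)\le1-c+o_p(1).$$
Its critical value divided by $k$ tends to one, so the test accepts with probability approaching one.

LIML minimizes
$$\frac{n\|Pu_t\|^2}{k\|Mu_t\|^2}=\frac{1-2tA_n+t^2(s_n+B_n)}{1+t^2\gamma_n}+o_p(1),$$
where the remainder is uniform over bounded $t$. The fraction is at most $1-c$ at $t=A_n/(s_n+B_n)$. It exceeds $1-c/2$ on a fixed neighborhood of zero. LIML therefore lies outside that neighborhood with probability approaching one. This proves (iii).

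**Statement (ii).** Let $\Lambda=\operatorname{diag}(\ell_i)$, so that $\|\Lambda\|_F^2=o(k)$. For any $Y$ of bounded norm, $\|MYM-Y\|_F=O(\sqrt k)$. Hence $\operatorname{tr}(\Lambda MYM)=\operatorname{tr}(\Lambda Y)+o(k)$. Taking $Y=G'$ and $Y=GG'$, and bounding variances as in Lemma A.1, we get
$$(Md)'\Lambda M\varepsilon=o_p(k),\qquad(Md)'\Lambda Md=k\sigma^2\bar B_n+o_p(k).$$
Equation (2) then gives
$$\theta_n^\ast-\hat\theta_n=\frac{\hat\theta_n\bar B_n+o_p(1)}{s_n+B_n}.$$
Dividing by (5) proves the formula for $\theta_n^\ast/\hat\theta_n$.

Given the data, the variance of the numerator in (1) is at most a constant times
$$\sum_i(Pd)_i^2(Mu_t)_i^2+\sum_i(Pu_t)_i^2(Md)_i^2+\sum_{i,j}(P_Z)_{ij}^2(Md)_i^2(Mu_t)_j^2 .$$
Here $Pu_t=P\varepsilon-tPd$ and $Mu_t=M\varepsilon-tMd$, and both choices of $t$ are $O_p(1)$.

Every entry $x$ of $Pd$, $P\varepsilon$, $Md$, or $M\varepsilon$ is affine in $\varepsilon$, so $\mathbb Ex^4\le C(\mathbb Ex^2)^2$. The entries of $Md$ and $M\varepsilon$ have bounded second moments. By the Cauchy–Schwarz inequality, the display is $O_p(\mu_m^2+k)=o_p(k^2)$.

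By Chebyshev's inequality, the endpoints of both intervals are within $o_p(k)/d'Pd$ of $\theta_n^\ast$. But $|\theta_n^\ast|\ge\{c-o_p(1)\}k/d'Pd$. The intervals therefore exclude zero with probability approaching one. ∎

### A.6 Proof of Theorem 4.4

For $t\in\Theta$, put $\delta=\theta_0-t$ and $g_t(z)=\log(1-tz)-\log(1-\theta_0z)$. Then $g_t\in\mathcal A$ and $e^{g_t}=1+\delta h$.

The functions $w_n(t)=\exp\{2\tau_n(g_t)\}$ are bounded above and away from zero, and their first three derivatives are bounded, uniformly in $n$ and $t$. Taylor's formula gives
$$w_n(t)=1+2\delta A_n+\delta^2\kappa_n(t),\qquad\kappa_n(\theta_0)=2A_n^2-\tau_n(h^2),$$
where the $\kappa_n$ are uniformly bounded and uniformly Lipschitz. Note that $J_n=s_n+B_n-\kappa_n(\theta_0)$.

**Lemma A.3.** *Under Assumptions 2.1 and 2.3, $\liminf\inf_{t\in\Theta}\{B_n-\kappa_n(t)\}\ge0$. The inequality is strict under Assumption 4.2(a) or (b).*

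*Proof.* By equicontinuity and compactness, it suffices to treat each fixed $t$. We have
$$\delta^2\{B_n-\kappa_n(t)\}=\|P(I+\delta H)\|_F^2/k-w_n(t),\tag{7}$$
$$B_n-\kappa_n(\theta_0)=B_n+\tau_n(h^2)-2A_n^2.\tag{8}$$

*Step 1: Condition (a).* The right side of (7) is at least $\tau_n(e^{g_t})^2-w_n(t)$. By Lemma A.2, this converges to
$$\Big(\int e^{g_t}d\omega\Big)^2-\exp\Big(2\int g_t\,d\omega\Big).$$
For $t\ne\theta_0$, the function $g_t$ is real and injective on $E$, so the limit is positive by Jensen's inequality. The right side of (8) is at least $\tau_n(h^2)-A_n^2$. This converges to the variance of $h$ under $\omega$, which is positive.

*Step 2: Near invariance.* Let the $k$ columns of $U$ be an orthonormal basis of $\operatorname{col}(P)$. For $f\in\mathcal A$, put $[f]=U'f(G)U$. Write $Y_1\approx Y_2$ if $\|Y_1-Y_2\|_F=o(\sqrt k)$.

The columns of $G^jU$ lie in $\operatorname{col}(Z_{m+j})$. Hence $(I-P)G^jU$ has rank at most $R+(j+2)K=o(k)$. By dominated convergence, $f(G)U\approx U[f]$ for each $f\in\mathcal A$. It follows that $[f_1f_2]\approx[f_1][f_2]$. Summing the exponential series gives $[e^f]\approx\exp[f]$.

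Let $T=U'GU$ and $S_t=I-tT$. We also have $T'T\approx U'G'GU$.

*Step 3: The case $t\ne\theta_0$.* Let $F=\exp[g_t]$. Then $F\approx[1+\delta h]$, and both $F$ and $F^{-1}$ have bounded norms. Since $\det F=\exp\{k\tau_n(g_t)\}$, the eigenvalues $x_i$ of $F'F$ have geometric mean $w=w_n(t)$.

As $\|P(I+\delta H)\|_F\ge\|[1+\delta h]\|_F$, the right side of (7) is, up to $o(1)$, at least
$$\frac{\|F\|_F^2}{k}-w=\frac wk\sum_i\Big(\frac{x_i}w-1-\log\frac{x_i}w\Big)\ge\frac ck\|F'F-wI\|_F^2\ge0 .$$
Because $FS_{\theta_0}\approx S_t$,
$$S_{\theta_0}'(F'F-wI)S_{\theta_0}\approx U'\{c_0I+c_1(G+G')+c_2G'G\}U,\tag{9}$$
with $c_0=1-w$, $c_1=w\theta_0-t$, and $c_2=t^2-w\theta_0^2$. Since $c_1+\theta_0c_0=\delta$, this coefficient vector is bounded away from zero. Condition (b) then gives $\|F'F-wI\|_F^2\ge ck$.

*Step 4: The case $t=\theta_0$.* We have $kB_n\ge\|[h]\|_F^2$ and $k\tau_n(h^2)=\operatorname{tr}([h]^2)+o(k)$. The right side of (8) is thus at least
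$$\frac1{2k}\|[h]+[h]'-2A_nI\|_F^2-o(1).$$
Because $[h]S_{\theta_0}\approx T$, the matrix $S_{\theta_0}'([h]+[h]'-2A_nI)S_{\theta_0}$ has an approximation of the form (9), with $c_0=-2A_n$ and $c_1=1+2A_n\theta_0$. Now $c_1+\theta_0c_0=1$, and Condition (b) again gives a positive lower bound. ∎

**Statement (i).** Put
$$\xi_n=\frac{d'P\varepsilon}{\varepsilon'P\varepsilon}-A_n,\qquad\hat B_n=\frac{d'Pd}{\varepsilon'P\varepsilon}.$$
Since $Pu_t=P\varepsilon+\delta Pd$, we have the exact identity
$$\frac{Q_n(t)}{Q_n(\theta_0)}-1=\frac{2\delta\xi_n+\delta^2\{\hat B_n-\kappa_n(t)\}}{w_n(t)} .\tag{10}$$
Lemma A.1 gives $\xi_n=O_p(r_n)$ and $\hat B_n=s_n+B_n+o_p(1+s_n)$.

By Lemma A.3, under any part of Assumption 4.2, $J_n\asymp1+s_n$ and
$$\inf_t\{\hat B_n-\kappa_n(t)\}\ge c(1+s_n)$$
with probability approaching one. As (10) is nonpositive at $\tilde\theta_n$,
$$|\tilde\theta_n-\theta_0|\le\frac{2|\xi_n|}{c(1+s_n)}=O_p\{(k+\mu_m^2)^{-1/2}\}.$$

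**Statement (ii).** Let $N_n=\xi_n\sqrt{k/J_n}=O_p(1)$, and set $t=\theta_0+x/\sqrt{kJ_n}$. By (10), uniformly over bounded $x$,
$$k\log\{Q_n(t)/Q_n(\theta_0)\}=x^2-2xN_n+o_p(1).$$
By (i), the minimizing $x$ is $O_p(1)$. Since $\theta_0$ is interior, the minimizer is $N_n+o_p(1)$ and the minimum is $-N_n^2+o_p(1)$. It remains to show that $N_n\overset{d}{\to}N(0,1)$.

Let $\Omega=(PH+H'P)/2-A_nP$. It has zero trace and bounded norm, and
$$N_n=\{1+o_p(1)\}\,\frac{\bar d'P\varepsilon+\varepsilon'\Omega\varepsilon}{\sigma^2\sqrt{kJ_n}} .$$
We have $P_{ii}\le\ell_i$ and $(PH)_{ii}^2\le P_{ii}(H'PH)_{ii}$. Assumption 2.4 thus gives $\sum_i\Omega_{ii}^2=o(k)$. The diagonal part $\sum_i\Omega_{ii}(\varepsilon_i^2-\sigma^2)$ is therefore $o_p(\sqrt k)$.

The rest of the numerator is multilinear in $\varepsilon$. Because
$$2\|\Omega\|_F^2=kB_n+\operatorname{tr}([h]^2)-2kA_n^2,$$
its variance is $\sigma^4\{\mu_m^2+2\|\Omega\|_F^2\}+o(k)=\sigma^4kJ_n+o(k)$. Each influence is $O(\ell_i\mu_m^2+1)=o(kJ_n)$. By (F4), we may take $\varepsilon$ to be Gaussian.

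After normalizing and diagonalizing, the multilinear part becomes $\sum_l\{b_l\zeta_l+\lambda_l(\zeta_l^2-1)\}$, where the $\zeta_l$ are independent standard normals. Its variance tends to one and $\max_l|\lambda_l|\to0$. Its cumulant of order $j\ge3$ is $O(\max_l|\lambda_l|^{j-2})$. It therefore converges to $N(0,1)$.

**Statement (iii).** If $s_n\to\infty$, then $kJ_n/\mu_m^2\to1$. Theorem 4.1 gives $\mu_m^2/\mu_\ast^2\to1$, since $m\to\infty$.

Under the weaker condition on the errors, $\|P\varepsilon\|$ and $\|PH\varepsilon\|$ are still $O_p(\sqrt k)$. As $w_n$ is bounded, $Q_n(\tilde\theta_n)\le Q_n(\theta_0)$ implies
$$\|P\varepsilon+(\theta_0-\tilde\theta_n)Pd\|\le C\|P\varepsilon\|.$$
Hence $|\tilde\theta_n-\theta_0|\le C\|P\varepsilon\|/\|Pd\|=o_p(1)$. ∎

### A.7 Details for Example 3.1

Assumption 2.1 holds with $L=1$. Proposition 4.1 applies with $\varphi(x)=(\cos x+\cos2x)/2$, whose range is $[-9/16,1]$. Assumption 4.1(i) gives $k\ge K(m-1)-1$, so Assumption 2.3 holds.

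For Assumption 2.4, let $O$ be the real Fourier eigenbasis of $G$. Its entries are bounded by $\sqrt{2/n}$. Let $S$ be a diagonal matrix of independent random signs. The orthogonal matrix $OSO'$ commutes with $G$, and it preserves both the span of $\mathbf 1$ and the law of $X$. So $P_Z$ has the law of $OSO'P_ZOSO'$.

Given $X$, each diagonal entry of this matrix is a positive semidefinite quadratic form in the signs, with trace at most $2\operatorname{rank}(Z)/n$. By (F3) and a union bound, $\max_i\ell_i=O_p(Km\log n/n)=o_p(1)$.

We have $s_n=0$, $a(0)=7/32$, $a'(0)=723/2048$, and $\bar B_n\to1/4$. Theorems 4.2–4.4 give the last three rows of the table. For OLS, $d'M_W\varepsilon/n\overset p\to0$ and $d'M_Wd/n\overset p\to\sigma^2/4$.

## References

Angrist, J. D. (2014): "The perils of peer effects," *Labour Economics*, 30.

Bekker, P. A. (1994): "Alternative approximations to the distributions of instrumental variable estimators," *Econometrica*, 62.

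Borwein, P. and T. Erdélyi (1995): *Polynomials and Polynomial Inequalities*, Springer.

Bound, J., D. A. Jaeger, and R. M. Baker (1995): "Problems with instrumental variables estimation when the correlation between the instruments and the endogenous explanatory variable is weak," *Journal of the American Statistical Association*, 90.

Bramoullé, Y., H. Djebbari, and B. Fortin (2009): "Identification of peer effects through social networks," *Journal of Econometrics*, 150.

Canen, N. and S. Chadha (2026): "Empirical challenges with peers-of-peers instruments in the linear-in-means model," arXiv:2602.24215.

Chao, J. C. and N. R. Swanson (2005): "Consistent estimation with a large number of weak instruments," *Econometrica*, 73.

Damanik, D., A. Pushnitski, and B. Simon (2008): "The analytic theory of matrix orthogonal polynomials," *Surveys in Approximation Theory*, 4.

Hayes, A. and K. Levin (2024): "Peer effects in the linear-in-means model may be inestimable even when identified," preprint.

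Houndetoungan, A. and A. H. Maoude (2024): "Inference for two-stage extremum estimators," arXiv:2402.05030.

Kelejian, H. H. and I. R. Prucha (1998): "A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances," *Journal of Real Estate Finance and Economics*, 17.

Kuijlaars, A. B. J. (2000): "Which eigenvalues are found by the Lanczos method?" *SIAM Journal on Matrix Analysis and Applications*, 22.

Lee, L.-F. (2004): "Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models," *Econometrica*, 72.

Lee, L.-F. (2007): "GMM and 2SLS estimation of mixed regressive, spatial autoregressive models," *Journal of Econometrics*, 137.

Liu, X. and L.-F. Lee (2010): "GMM estimation of social interaction models with centrality," *Journal of Econometrics*, 159.

Liu, X. and L.-F. Lee (2013): "Two-stage least squares estimation of spatial autoregressive models with endogenous regressors and many instruments," *Econometric Reviews*, 32.

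Mossel, E., R. O'Donnell, and K. Oleszkiewicz (2010): "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, 171.

Ord, K. (1975): "Estimation methods for models of spatial interaction," *Journal of the American Statistical Association*, 70.

Ransford, T. (1995): *Potential Theory in the Complex Plane*, Cambridge University Press.

Rose, C. D. (2017): "Identification of peer effects through social networks using variance restrictions," *Econometrics Journal*, 20.

Rudelson, M. and R. Vershynin (2013): "Hanson–Wright inequality and sub-Gaussian concentration," *Electronic Communications in Probability*, 18.

Saad, Y. (2003): *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM.

Stahl, H. and V. Totik (1992): *General Orthogonal Polynomials*, Cambridge University Press.

Tchuente, G. (2019): "Weak identification and estimation of social interaction models," preprint.

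Wang, W. W. and A. Jadbabaie (2025): "Weak identification in peer effects estimation," arXiv:2508.04897.
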